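# Exact minimax limits of compositional bias correction in differential abundance analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on centered log-ratios recovers the effects of all taxa up to one common bias, which LinDA estimates from the mode of the fitted coefficients. We determine, with the exact leading constant, how accurately any method can estimate this bias. Consider $m$ independent taxa, of which at most a fixed fraction $\gamma<1/2$ is differential. Put $a=\arcsin\{\gamma/(1-\gamma)\}$ and let $m,n\to\infty$.

In the log linear model with $n$ samples, i.i.d. covariates and independent errors of variance at most $\sigma^2$, the minimax error is $a/\sqrt{\log m}$ worst-case standard errors, provided $\log m=o(n)$. Assuming normal errors does not lower the constant. For $n$ i.i.d. pairs of samples, with bounded second and fourth moments for the null taxa and arbitrary distributions for the others, we find the constant at every relative growth rate of $m$ and $n$. It is given by an entropy equation, and the error stops improving at $m=4^n$. Given the moment bounds, both limits are attained without knowing $\gamma$.

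## 1 Background

Sequencing loses the total microbial load of a specimen. A regression of log-ratios on a covariate therefore shifts the coefficient of every taxon by the same unknown amount. ANCOM-BC [2], the robust test of Wang [3] and LinDA [1] resolve this ambiguity by assuming that most taxa do not change. An error in the estimated shift enters all the tests at once.

Zhou, He, Chen and Zhang [1] prove asymptotic false discovery rate (FDR) control for LinDA. Their key step, [1, Lemma S3], shows that the mode estimates the shift with error $o_{\mathbb P}(n^{-1/2})$. It assumes normal errors (their Condition (iii)) and that the density of the noisy effects peaks exactly at zero (Condition (vi)). Sparsity does not imply the second condition: if all nonzero effects are positive, that density is strictly increasing at zero. This raises two questions. What accuracy does sparsity alone permit, and how much of it depends on normality?

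For normal statistics, the first question is that of estimating an empirical null [4]. The closest result is due to Kotekal and Gao [5]. For a fixed signal density, they show that the minimax error has order $1/\sqrt{\log m}$ standard errors, up to unspecified constants. Later work treats confidence intervals [6] and a common non-normal base distribution [7]. When the non-null statistics are arbitrary, the error stays of the order of one standard error. The consequences for the FDR are studied in [8], and the same barrier appears for adversarial batches of data [9]. For binomial mixtures, the orders $1/\sqrt{n\log m}$ and $1/n$ arise in estimating the mixing distribution [10, 11], again up to constants.

In this paper, we find the exact constants, allowing each taxon its own unknown error distribution. (i) For regression designs with $\log m=o(n)$, the constant is the same under a variance bound as under normality. To our knowledge it is new even in the model of [5]. (ii) For paired designs, we obtain the whole transition curve between the orders $1/\sqrt{n\log m}$ and $1/n$. (iii) In both cases, adaptation to the signal density is free even at the level of the constant.

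Several tools are borrowed. Constraining a characteristic function to lie in a disc is the idea of [5], also used in [6], and our rule for combining such constraints is in the spirit of Lepskii [12]. Localized unbiased estimation of polynomials appears in [13]. The least favorable priors come from a classical interpolation formula [14]. For paired designs we use the operator that Kothari and O'Donnell [15] introduced for quantum mean estimation, together with the fact that quantum amplitudes are bounded polynomials [16]. Our estimators involve no quantum computation.

## 2 Results

Write $a(\gamma)=\arcsin\{\gamma/(1-\gamma)\}$. The precise statements are in Section 5.3.

### 2.1 Regression designs

Let $\sigma\sqrt{\rho/n}$ be the asymptotic standard error of a coefficient when the error variance is $\sigma^2$. If the errors are independent with variances at most $\sigma^2$ and $\log m=o(n)$, the minimax error is
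$$a(\gamma)\,\sigma\sqrt{\frac{\rho}{n\log m}}.$$
For the signal densities 5% and 20% simulated in [1], $a(\gamma)$ equals 0.053 and 0.253.

The constant has a direct meaning for testing. A shift of $c/\sqrt{\log m}$ standard errors multiplies a two-sided normal tail probability of order $1/m$ by $\cosh(\sqrt2c)+o(1)$. At the optimal rate, the distortion of the smallest p-values is thus a fixed factor that only the constant determines. With $c=a(\gamma)$ the factor is 1.06 at $\gamma=0.2$ and 1.58 at $\gamma=0.4$.

### 2.2 Paired designs

For $0\le x\le1$, let
$$I(x)=\sup_{y\ge0}(xy-\log\cosh y)=\tfrac{1+x}{2}\log(1+x)+\tfrac{1-x}{2}\log(1-x),$$
and define
$$\Omega_{m,n}=n\max\{x\in[0,1]:2nI(x)\le\log m\}.\tag{1}$$
Suppose the within-subject changes of the null taxa have variance at most $\sigma^2$ and bounded fourth moments. Then the minimax error is $a(\gamma)\sigma/\Omega_{m,n}$, however $m$ and $n$ tend to infinity.

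The ratio $I(x)/x^2$ increases from $1/2$ to $\log 2$. Hence $\Omega_{m,n}\sim\sqrt{n\log m}$ if and only if $\log m=o(n)$, and $\Omega_{m,n}=n$ if and only if $m\ge4^n$. Table 1 compares this error with the one attainable when all taxa are normal with known variance.

**Table 1.** Values computed from (1).

| $(\log m)/n$ | 0.063 | 0.262 | 0.633 | $\log4$ | $\kappa>\log 4$ |
|---|---|---|---|---|---|
| $\Omega_{m,n}/n$ | 0.25 | 0.50 | 0.75 | 1 | 1 |
| Error relative to the normal model | 1.005 | 1.023 | 1.061 | 1.177 | $\sqrt\kappa$ |

## 3 Discussion

The gain over robust estimators such as the median is usually attributed to exact knowledge of the noise distribution [5]. When the individual samples are available, their independence can replace that knowledge. The replacement costs nothing asymptotically when $\log m=o(n)$, which is Condition (ix) of [1] imposed for every constant $C$. In paired designs it costs less than 18% up to $m=4^n$.

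The results have limitations. They assume independent taxa, a fixed $\gamma$ and a known variance bound. Convergence may be slow, and we make no claim about the estimators' performance at realistic sizes. The lower bounds concern sparsity alone and do not impose Condition (vi). We have not determined the constant for general covariates when $\log m$ is comparable to $n$, or whether the paired result needs the fourth moment.

## 4 Conclusions

In the two models considered, the best bias correction has error $a(\gamma)$ divided by the highest frequency at which the distribution of effects can be resolved. That frequency is explicit. In paired designs it stops growing at $m=4^n$, after which only more subjects reduce the leading term of the error.

## 5 Methods

### 5.1 Setup

Limits are taken along an arbitrary sequence with $m,n\to\infty$. The numbers $\gamma\in(0,1/2)$ and $\sigma>0$ are fixed, $\imath=\sqrt{-1}$, and the constant $C$ may vary between occurrences.

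**Regression model.** As in [1], let
$$\log X_{is}=u_s\alpha_i+(1,\mathbf c_s^\top)\boldsymbol\beta_i+\varepsilon_{is},\qquad i\le m,\ s\le n,$$
where $\varepsilon_{is}$ includes any measurement error. We observe the covariates and the centered log-ratios $W_{is}=\log X_{is}-m^{-1}\sum_j\log X_{js}$.

The vectors $\mathbf z_s=(u_s,1,\mathbf c_s^\top)^\top$ are i.i.d. from a fixed distribution with a finite, nonsingular second moment matrix. Let $\rho$ be the $(1,1)$ entry of its inverse. Given the covariates, the errors are independent, with mean zero and variance at most $\sigma^2$. At most $\gamma m$ of the $\alpha_i$ are nonzero, and the coefficients are otherwise arbitrary. Least squares applied to $W$ estimates $\alpha_i-\bar\alpha$, so the target is $\bar\alpha=m^{-1}\sum_i\alpha_i$.

**Paired model.** Let $D_{is}$ be the change in log absolute abundance of taxon $i$ in subject $s$. This corresponds to setting S8.1 of [1], in which differencing removes the random intercepts. The $D_{is}$ are independent, and $D_{i1},\dots,D_{in}$ share a distribution $P_i$.

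Fix $K\ge3$. At least $(1-\gamma)m$ of the $P_i$, called null, have mean zero, variance at most $\sigma^2$ and fourth moment at most $K\sigma^4$. The others are arbitrary. We observe $W_{is}=D_{is}-m^{-1}\sum_jD_{js}$. The target is $B=(mn)^{-1}\sum_{i,s}D_{is}$, since adding $B$ to a row mean of $W$ gives the row mean of $D$. If all variances are bounded, $B$ is within $O_{\mathbb P}((mn)^{-1/2})$ of the average effect.

We call $r_{m,n}$ the *exact minimax error* if both of the following hold for every $\epsilon\in(0,1)$, with suprema taken over the model.

- **Upper bound.** One estimator, not depending on $\epsilon$, satisfies $\sup\mathbb P\{|\text{error}|>(1+\epsilon)r_{m,n}\}\to0$.
- **Lower bound.** Every estimator satisfies $\liminf\,\sup\mathbb P\{|\text{error}|>(1-\epsilon)r_{m,n}\}\ge1/2$.

### 5.2 Bias correction

We construct functions $G_k$ of the data of one taxon. Their expectations have modulus at most $1+o(1)$ for every taxon. For a null taxon shifted by a small amount $t$, the expectation is close to $e^{\imath kt}$. Averaging over taxa then gives a substitute for the characteristic function of the effects.

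**Algorithm 1** (with tolerance $\eta\in(0,1/2)$).

1. Choose a finite grid $\mathcal Z$ around a median-based estimate. Choose a finite set $\mathcal K$ of positive frequencies with maximum $k^*$, such that successive frequencies have ratio at most $1+\eta$ and $\min\mathcal K\cdot\operatorname{diam}\mathcal Z\le\pi$.
2. For $k\in\mathcal K$ and $w\in\mathcal Z$, add $w$ to the data of each taxon and average $G_k$ over taxa. Call the average $\hat F_k(w)$, and put $F_k(w)=\hat F_k(w)/(1+\eta)$.
3. Call $(z,g)\in\mathcal Z\times[0,1/2)$ *compatible* if $a(g)\le\pi/\{2(1+\eta)\}$ and
$$|F_k(w)-(1-g)e^{\imath k(w-z)}|\le g\quad\text{whenever }k|w-z|\le\pi.\tag{2}$$
Return $\hat z=\sup\{z-a(g)/k^*:(z,g)\text{ compatible}\}$, or zero if no pair is compatible.

### 5.3 Minimax error

**Theorem 1.** *In the regression model, suppose that $\log m=o(n)$. The exact minimax error for $\bar\alpha$ is $a(\gamma)\sigma\sqrt{\rho/(n\log m)}$. It is attained by an estimator that depends on $\sigma$ and the covariate distribution, but not on $\gamma$. The lower bound holds even if all errors are known to be $N(0,\sigma^2)$.*

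**Theorem 2.** *In the paired model, the exact minimax error for $B$ is $a(\gamma)\sigma/\Omega_{m,n}$. It is attained by an estimator that depends on $\sigma$ and $K$, but not on $\gamma$. The lower bound holds even if every $P_i$ has variance at most $\sigma^2$.*

**Remark 1.** If all errors are $N(0,\sigma^2)$, the value in Theorem 1 is exact without a growth condition. The same is true in the paired model, with $\rho=1$. The proof of the lower bound uses no growth condition. For the upper bound, apply Algorithm 1 to the standardized coefficients with $G_k(x)=e^{\imath kx+k^2/2}$ and $k^*=(1-\eta)\sqrt{\log m}$. The common shift only multiplies $\hat F_k$ by a phase, and $|G_k|^2\le m^{1-\eta}$, so Chebyshev's inequality gives property (A) below.

**Remark 2.** The growth condition in Theorem 1 cannot be dropped. Let $u_s$ be a random sign, with no confounders, so that $\rho=1$. Put $\log X_{is}=u_sD_{is}$, with $D$ from the lower bound of Theorem 2. The error is then at least $(1-o(1))a(\gamma)\sigma/\Omega_{m,n}$. If $\liminf(\log m)/n>0$, this exceeds the value in Theorem 1 by a factor bounded away from one.

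### 5.4 Asymptotic FDR control

**Corollary 1.** *In Theorem 1, suppose also that the errors of each null taxon have a common variance $\sigma_i^2\ge C_1>0$ and fourth moments at most $C_2$. Run LinDA at level $q$, with the estimator of Theorem 1 in place of the mode-based one. Let $R$ be the number of rejections and FDP the false discovery proportion. For every $\epsilon>0$,*
$$\mathbb P(\mathrm{FDP}>q+\epsilon,\ R\ge\epsilon m)\to0.$$
*In particular, $\limsup\mathrm{FDR}\le q$ whenever $m/R$ is bounded in probability.*

The last assumption plays the role of Condition (x) of [1]. Normality and Condition (vi) are not needed.

## Supplementary notes

### S1 Technical details

We state five lemmas, prove them, and then prove the theorems.

**Lemma S1.** *Every compatible pair in Algorithm 1 satisfies $|\hat z-z|\le a(g)/k^*$.*

**Lemma S2.** *Let $\mathcal X\subset\mathbb R$ be finite and $k\ge1$ an integer. There is a complex polynomial $f_k$ in $(P\{x\})_{x\in\mathcal X}$, of degree at most $k+2\lceil\sqrt k\rceil$, with $|f_k(P)|\le1$ for every distribution $P$ on $\mathcal X$. Write $\mu=\mathbb E_Px$ and $v=\mathbb E_Px^2$. If $|\mu|\le4/k$ and $\mathbb E_Px^4\le K'$, then*
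$$|f_k(P)-e^{\imath k\mu}|\le C\{k^{-1/8}+(v-1)_+\},$$
*where $C$ depends only on $K'$.*

**Lemma S3.** *Let $f$ be a complex polynomial of degree at most $k\le N$ with $|f|\le1$ on the distributions over a set of $J$ points. There is a function $g$ of $N$ observations such that $\mathbb E_{P^{\otimes N}}g=f(P)$ for all $P$, and*
$$|g|\le(N+1)^Je^{NI(k/N)}.$$

For $J=2$ and Chebyshev polynomials, a bound with exponent $k^2/N$ is given in [11, Lemma 4.4]. We need the exact exponent and a growing alphabet.

**Lemma S4.** *Fix $\eta\in(0,1/2)$. Let the integers $L,N$ satisfy $\log m=o(L)$ and $L=o(N)$, and put $v_0=5L/\eta$. For $0<k\le(1-\eta)\sqrt{\log m}$ there are functions $G_k$ and $H_k\ge|G_k|$ of $(x,y)\in\mathbb R^N\times\mathbb R^{2L+1}$ with the following properties.*

*(a) Changing each coordinate by at most $\delta\le N^{-1/2}$ changes $G_k$ by at most $3\sqrt N\delta H_k(x,y)$.*

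*(b) Suppose the coordinates are independent with common mean $t$, $\operatorname{var}x_j\le N$ and $\operatorname{var}y_j\le v_0$. Then $\mathbb EH_k^2\le3m^{1-\eta}$ for large $m$, and $\mathbb EG_k=\lambda e^{\imath kt}+o(1)$ for some $\lambda\in[0,1]$. If $|t|\le\sqrt L$, then $\lambda=1-o(1)$. These statements are uniform in $k$, $t$ and the distributions.*

**Lemma S5.** *For $0<b<\pi/2$ there are distributions $Q_+,Q_-$ on $\mathbb R$ with $Q_\pm\{\pm b\}=1/(1+\sin b)$. The difference of their characteristic functions is Lipschitz and vanishes on $[-1,1]$.*

**Proof of Lemma S1.** Let $(z,g)$ and $(z',g')$ be compatible, and put $\delta=|z-z'|$. Let $k$ be the largest frequency with $k\delta\le\pi$. Applying (2) to both pairs at $w=z$ gives
$$|(1-g)-(1-g')e^{\imath k\delta}|\le g+g'.$$
The square of the left side is $(g-g')^2+4(1-g)(1-g')\sin^2(k\delta/2)$. Therefore
$$\sin(k\delta/2)\le\sqrt{\sin a(g)\sin a(g')}\le\sin\frac{a(g)+a(g')}2,$$
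by the arithmetic-geometric mean inequality and concavity of the sine. Thus $k\delta\le a(g)+a(g')\le\pi/(1+\eta)$, and the spacing of the frequencies forces $k=k^*$.

It follows that $z'-a(g')/k^*\le z+a(g)/k^*$. Taking the supremum over $(z',g')$ bounds $\hat z$ from above. The bound $\hat z\ge z-a(g)/k^*$ holds by definition. ∎

**Proof of Lemma S2.** Work in $L^2(P)$ with $\langle g,h\rangle=\mathbb E_P\bar gh$. Following [15], define
$$Uh=2\mathbb E_P(Oh)-Oh,\qquad O(x)=\frac{1+\imath x}{1-\imath x}.$$
This is a multiplication by a function of modulus one followed by a reflection, so $U$ is unitary. For fixed functions $g,h$, the quantity $\langle g,U^jh\rangle$ is a polynomial in $P$ of degree at most $j+1$.

*Construction.* Put $M=k^{1/8}$, $A=1+M^2$ and $L=\lceil\sqrt k\rceil$. Let $x_M$ be $x$ clipped to $[-M,M]$, and set
$$\psi=1-\imath x,\qquad\varphi=1-\imath x_M,\qquad y=\|\varphi\|^2\in[1,A].$$
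Note that $y$ is linear in $P$. Let $r(y)=A^{-1}\sum_{l<L}(1-y/A)^l$, so that $1-e^{-L/A}\le yr(y)\le1$. With $j_l=\lfloor k\min(Al/L,2)/2\rfloor\le k$, define
$$f_k(P)=r(y)\sum_{l=0}^L\binom Ll(y/A)^l(1-y/A)^{L-l}\langle\varphi,U^{j_l}\varphi\rangle.$$
The degree is at most $(L-1)+L+(k+1)$, and $|f_k|\le yr(y)\le1$.

*An approximate eigenvector.* Now assume the moment conditions. They give $\|\psi-\varphi\|\le C/M$ and $|y-(1+v)|\le C/M^2$. Since $O\psi=1+\imath x$, every function $g$ satisfies
$$U(\psi g)-\psi g=2\langle\psi,g\rangle-2g.$$
Let $\lambda=2\mu/(1+v)$, so that $|\lambda|\le8/k$ and $2\mu=\lambda\|\psi\|^2$. Take $g=1-\imath\lambda\varphi/2$ and $\chi=\psi g$. The identity becomes
$$U\chi-\chi=\imath\lambda\{\varphi+\langle\psi,\psi-\varphi\rangle\}.$$
Also $\|\chi-\psi\|\le CM/k\le C/M$. Hence $\|U\chi-e^{\imath\lambda}\chi\|\le C/(kM)$. Telescoping, and then replacing $\chi$ by $\varphi$, gives
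$$|\langle\varphi,U^j\varphi\rangle-ye^{\imath j\lambda}|\le C/M\qquad(0\le j\le k).$$

*The number of steps.* If $l\sim\mathrm{Bin}(L,y/A)$, then $\mathbb E|Al/L-y|\le\sqrt{Ay/L}\le Ck^{-1/8}$. Since $k\mu=\lambda k(1+v)/2$,
$$\mathbb E|j_l\lambda-k\mu|\le8/k+4\,\mathbb E|Al/L-(1+v)|+4(v-1)_+\le C\{k^{-1/8}+(v-1)_+\}.$$
Combining the last two displays with $r(y)\le1$ and $1-yr(y)\le\exp(-k^{1/4}/2)$ proves the lemma. ∎

**Proof of Lemma S3.** Multiplying monomials by powers of $\sum_jz_j$, we may assume that $f$ is homogeneous of degree $k$. Put $F(z)=(\sum_jz_j)^{N-k}f(z)$. We claim that
$$|F(z)|\le e^{NI(k/N)}\quad\text{for }z\in\mathbb C^J\text{ with }\textstyle\sum_j|z_j|=1.\tag{S1}$$
This reflects the known extremal function of the simplex [17], but we give a direct proof.

After multiplying $z$ by a phase, assume $\sum_jz_j=r\in[0,1]$. If $r=1$, then $z$ is a distribution and the claim holds. The case $r=0$ follows from the others by continuity. Otherwise write $r=1/\cosh y$ and $z_j=(u_j+\imath v_j)^2$ with real $u,v$. Then
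$$u\perp v,\qquad\|u\|^2=r\cosh^2(y/2),\qquad\|v\|^2=r\sinh^2(y/2).$$
Let $u',v'$ be the corresponding unit vectors. With coordinatewise squares, set
$$T(t)=f\big(\{u'\cos(t/2)+v'\sin(t/2)\}^2\big).$$
This is a trigonometric polynomial of degree at most $k$. It is bounded by one for real $t$, because the argument of $f$ is then a distribution. The maximum principle gives $|T(\imath y)|\le e^{ky}$. Thus $|F(z)|=r^N|T(\imath y)|\le e^{ky}/\cosh^Ny$, which proves (S1).

Expand $F(z)=\sum_\nu\binom N\nu g_\nu z^\nu$ over count vectors $\nu$ with total $N$. Let $g$ equal $g_\nu$ on samples with counts $\nu$, so that $g$ is unbiased for $f$. Cauchy's estimate with radii $\nu_j/N$ gives
$$\binom N\nu(\nu/N)^\nu|g_\nu|\le e^{NI(k/N)}.$$
The factor in front of $|g_\nu|$ is the largest probability of the multinomial distribution with parameter $\nu/N$. It is therefore at least $(N+1)^{-J}$. ∎

**Proof of Lemma S4.** Let $S_l(x)$ be the average of all products of $l$ distinct coordinates of $x$. Define
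$$p(t)=\sum_{l<L}\frac{(\imath kt)^l}{l!},\qquad\hat p(x)=\sum_{l<L}\frac{(\imath k)^l}{l!}S_l(x).$$
Write $\hat p(x+\zeta)=\sum_Tc_T(x)\prod_{j\in T}\zeta_j$, where $T$ ranges over subsets of $\{1,\dots,N\}$.

Let $\tau$ be the even function that equals one on $[0,4\sqrt{v_0}]$, vanishes beyond $5\sqrt{v_0}$ and is linear in between. Let $E$ be the event $|\operatorname{med}y|\le6\sqrt{v_0}$. Set
$$G_k=\tau(\operatorname{med}y)\,\hat p(x),\qquad H_k^2=\mathbb I(E)\sum_T|c_T(x)|^2.$$

(a) Outside $E$, the cutoff vanishes both before and after the change. On $E$, it changes by at most $\delta$. By the Cauchy–Schwarz inequality, $\hat p$ changes by at most $H_k\{(1+\delta^2)^N-1\}^{1/2}\le\sqrt{2N}\delta H_k$.

(b) If the median is at least $s$ away from $t$, so are $L+1$ coordinates of $y$. Chebyshev's inequality and a union bound give
$$\mathbb P(|\operatorname{med}y-t|\ge s)\le(4v_0/s^2)^L.$$
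Put $\lambda=\mathbb E\tau(\operatorname{med}y)$. For $|t|\le\sqrt L$ we obtain $\lambda\ge1-(4/9)^L$. With $R=12\sqrt{v_0}$, and taking $s=|t|/2$ when $|t|>R$, we also obtain
$$\mathbb P(E)|t|^l\le R^l\qquad(0\le l\le2L).\tag{S2}$$
Now $\mathbb EG_k=\lambda p(t)$ and $\lambda\le\mathbb P(E)$. Taylor's theorem and (S2) give $|\mathbb EG_k-\lambda e^{\imath kt}|\le(kR)^L/L!$. This tends to zero because $kR=o(L)$.

For the second moment, let $\zeta$ consist of independent random signs. Then $\sum_T|c_T(x)|^2=\mathbb E_\zeta|\hat p(x+\zeta)|^2$. Put $e_j=x_j+\zeta_j-t$, so that
$$\hat p(x+\zeta)=\sum_{l<L}p^{(l)}(t)S_l(e)/l!.$$
The $S_l(e)$ are orthogonal, and $\mathbb ES_l(e)^2\le l!\,\kappa^l$ with $\kappa=(N+1)/(N-L)\to1$. Also $|p^{(l)}(t)|\le k^l\{1+|kt|^{L-l}/(L-l)!\}$. Using (S2) and $R^{2j}/j!\le e^{R^2}$, we get
$$\mathbb EH_k^2\le2e^{\kappa k^2}+2k^{2L}\sum_{l<L}\frac{\kappa^lR^{2(L-l)}}{l!\{(L-l)!\}^2}\le2e^{\kappa k^2}+\frac{2k^{2L}e^{R^2}(1+\kappa)^L}{L!}.$$
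The last term is at most $2(Ck^2/L)^L=o(1)$. The first is at most $2m^{1-\eta}$ for large $m$. ∎

**Proof of Lemma S5.** For $l\in\mathbb Z$, put $t_l=(l+\frac12)\pi$ and $w_l=2b\cos b/(t_l^2-b^2)>0$. The functions $\sqrt2\sin(t_l\xi)$, $l\ge0$, form an orthonormal basis of $L^2[0,1]$, and
$$2\int_0^1\sin(b\xi)\sin(t_l\xi)\,d\xi=(-1)^lw_l.$$
Hence the uniformly convergent series $h(\xi)=\sum_{l\ge0}(-1)^lw_l\sin(t_l\xi)$ equals $\sin(b\xi)$ on $[-1,1]$. It is odd and satisfies $h(2-\xi)=h(\xi)$, so it is Lipschitz on $\mathbb R$.

Taking $\xi=1$ gives $\sum_{l\ge0}w_l=\sin b$. By the symmetry $l\mapsto-1-l$, the weights with even and with odd $l\in\mathbb Z$ each sum to $\sin b$. Define
$$Q_+=\frac{\delta_b+\sum_{l\text{ odd}}w_l\delta_{t_l}}{1+\sin b},\qquad Q_-=\frac{\delta_{-b}+\sum_{l\text{ even}}w_l\delta_{t_l}}{1+\sin b}.$$
Their characteristic functions differ by $2\imath\{\sin(b\xi)-h(\xi)\}/(1+\sin b)$. ∎

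**Steps shared by the two theorems.** For the upper bounds, fix $\eta$ and put $\gamma_\eta=(\gamma+\eta)/(1+\eta)$. We will verify the following property.

> **(A)** With probability tending to one, $\mathcal Z$ contains a specified point $z_0$ such that $\hat F_k(w)=m^{-1}\sum_i\phi_i+o(1)$ uniformly over $k|w-z_0|\le\pi$. Here $|\phi_i|\le1$ for all taxa, and $\phi_i=e^{\imath k(w-z_0)}+o(1)$ uniformly over the null taxa.

Property (A) implies $|\hat F_k(w)-(1-\gamma)e^{\imath k(w-z_0)}|\le\gamma+\eta$. If $a(\gamma_\eta)\le\pi/\{2(1+\eta)\}$, then $(z_0,\gamma_\eta)$ is compatible, and Lemma S1 gives
$$|\hat z-z_0|\le a(\gamma_\eta)/k^*.\tag{S3}$$
The constructions do not involve $\gamma$, and all estimates are uniform over the models with such $\gamma$. Letting $\eta\to0$ slowly enough therefore gives one estimator for all $\gamma<1/2$.

We also use a fact about medians. If at least $(1-\gamma)m$ of $m$ variables have second moment at most $v$, their overall median is $O_{\mathbb P}(\sqrt v)$. Indeed, a median beyond $\pm t\sqrt v$ requires $(1/2-\gamma)m$ of those variables to lie beyond $\pm t\sqrt v$, and Markov's inequality applies.

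For the lower bounds, fix $b<a(\gamma)$. Under hypothesis $\pm$, draw $\tau_1,\dots,\tau_m$ independently from $(1-\eta)Q_\pm+\eta Q_0$, with $Q_0$ chosen below. Taxon $i$ will be null when $\tau_i=\pm b$. Since $\sin b/(1+\sin b)<\gamma$, for small $\eta$ the sparsity constraint holds with probability tending to one.

**Proof of Theorem 1.**

*Upper bound.* Put
$$T=\min(n/\log m,\ \log m),\qquad L=\lceil T^{1/3}\log m\rceil,\qquad N=\lceil T^{2/3}\log m\rceil.$$
Then Lemma S4 applies, $N=o(n)$, and $N\le\log^2m$ eventually.

Divide the first $\lfloor\eta n\rfloor$ samples into $4L$ blocks of equal size. Divide the rest into $\lceil(1+\eta)N\rceil$ blocks of equal size $\ell$, discarding remainders. Call a block usable if its Gram matrix is invertible and the $(1,1)$ entry of the inverse is at most $(1+\eta)\rho$ divided by the block size.

Both block sizes diverge, so each block is usable with probability tending to one. By Markov's inequality, with probability tending to one we can select $2L+1$ usable blocks of the first kind and $N$ of the second. Condition on such covariates, and measure coefficients in the unit
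$$s_0=\sigma\sqrt{\frac{(1+\eta)\rho}{\ell N}}\sim\frac{1+\eta}{\sqrt{1-\eta}}\,\sigma\sqrt{\rho/n}.$$

Consider the blockwise least squares coefficients of $u$ computed from $\log X$. They are independent with mean $\alpha_i/s_0$. Their variances are at most $v_0$ for blocks of the first kind and at most $N$ for the second.

The coefficients computed from $W$ equal these minus $\bar t+\delta_j$, where $\bar t=\bar\alpha/s_0$ and $\delta_j$ is the average error over taxa in block $j$. There are at most $2N$ blocks and $\mathbb E\delta_j^2\le N/m$. So $\max_j|\delta_j|\le\delta:=m^{-1/2}\log^3m$ with probability tending to one.

Average the $N$ observed coefficients of the second kind within each taxon, and take minus the median over taxa. This estimates $\bar t$ within $O_{\mathbb P}(1)$. Let $\mathcal Z$ consist of the multiples of $1/\log m$ within $\sqrt L/2$ of this estimate, and let $z_0$ be the multiple nearest to $\bar t$. Let $\mathcal K$ start at $k^*=(1-\eta)\sqrt{\log m}$ and decrease by factors of $1+\eta$ until it falls below $L^{-1/2}$. Apply Algorithm 1 to the observed block coefficients, with $G_k$ from Lemma S4.

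With probability tending to one, $z_0\in\mathcal Z\subset[\bar t-\sqrt L,\bar t+\sqrt L]$. It therefore suffices to treat a deterministic set of at most $\log^Cm$ pairs $(k,w)$. For each pair, Lemma S4 bounds the effect of removing the $\delta_j$ by a variable with mean at most $C\sqrt N\delta m^{(1-\eta)/2}$. After their removal, the average has variance at most $3m^{-\eta}$. Both bounds are polynomially small in $m$, so a union bound and Lemma S4(b) give (A). By (S3),
$$|s_0\hat z-\bar\alpha|\le s_0\left\{\frac{a(\gamma_\eta)}{(1-\eta)\sqrt{\log m}}+\frac1{\log m}\right\}.$$
Letting $\eta\to0$ slowly proves the upper bound.

*Lower bound.* Let $\mathbf h$ be the first column of $\{\mathbb E\mathbf z_s\mathbf z_s^\top\}^{-1}$ divided by $\rho$, and put $\tilde u_s=\mathbf z_s^\top\mathbf h$. Then $h_1=1$ and $\mathbb E\tilde u_s^2=1/\rho$. Set
$$\omega=(1+2\eta)\sqrt{\log m},\qquad\Delta=\frac{\sigma\sqrt{\rho/n}}{\omega}.$$
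Let $Q_0$ be the Cauchy distribution with scale $\omega$. With $N(0,\sigma^2)$ errors, define
$$V_{is}=\tau_i\Delta\tilde u_s+\varepsilon_{is},\qquad\log X_{is}=V_{is}\mp b\Delta\tilde u_s.$$
Then $\alpha_i=(\tau_i\mp b)\Delta$, and $W$ is the same function of $V$ under both hypotheses.

Given the covariates, row $i$ of $V$ has a sufficient statistic with distribution $N(\tau_i/\omega',1)$, where $\omega'=\omega\sqrt{n/\rho}/\|\tilde u\|$. With probability tending to one, $(1+\eta)\sqrt{\log m}\le\omega'\le2\omega$. Let $p_\pm$ be the marginal densities of this statistic. The Cauchy component gives $p_-(x)\ge\{C(1+x^2)\}^{-1}$.

By Lemma S5, the Fourier transform of $p_+-p_-$ vanishes on $[-\omega',\omega']$. The transform and its weak derivative are bounded by $C(1+|\xi|)e^{-\xi^2/2}$. Plancherel's theorem gives
$$\chi^2(p_+,p_-)\le C\int(1+x^2)(p_+-p_-)^2\,dx\le C\int_{|\xi|>\omega'}(1+\xi^2)e^{-\xi^2}\,d\xi=o(1/m).$$
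The rows are independent, so the total variation distance between the two laws of $V$ tends to zero.

Least squares on $V$ estimates $\bar\tau\Delta=\bar\alpha\pm b\Delta$ with error $O_{\mathbb P}((mn)^{-1/2})=o_{\mathbb P}(\Delta)$. An estimate of $\bar\alpha$ with error at most $(1-\eta)b\Delta$ would therefore reveal the sign. Under one of the hypotheses, the error exceeds this value with probability at least $1/2-o(1)$. Let $b\uparrow a(\gamma)$ and $\eta\downarrow0$. ∎

**Proof of Theorem 2.** Rescale so that $\sigma=1$. By passing to subsequences, we treat $n\le\log^2m$ and $n>\log^2m$ separately. Write $\Omega=\Omega_{m,n}$, and note that $\sqrt n\le\Omega\le n$ for $m\ge4$.

*Upper bound for $n\le\log^2m$.* The differential taxa may have no moments, so we first recenter each subject. Let $\hat\xi_s$ solve $\sum_i\arctan(W_{is}-\xi)=0$, and let $\xi_s$ solve the same equation for $D$. Then
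$$\tilde W_{is}:=W_{is}-\hat\xi_s=D_{is}-\xi_s,\qquad B=n^{-1}\sum_s(\xi_s-\hat\xi_s).$$

Let $c$ be the root of the decreasing function $\Psi(z)=m^{-1}\sum_i\mathbb E\arctan(D_{i1}-z)$. Chebyshev's inequality for the null taxa gives $\Psi(z)\le-(1-2\gamma)\pi/2+o(1)$ uniformly as $z\to\infty$, and symmetrically as $z\to-\infty$. So $|c|\le C$. Jensen's inequality gives $-\Psi'(z)\ge(1-\gamma)/(2+z^2)$. By Hoeffding's inequality, with probability tending to one,
$$\max_s|\xi_s-c|\le m^{-1/2}\log m.\tag{S4}$$
It remains to estimate $c$.

Minus the median of the row means of $\tilde W$ equals $c+O_{\mathbb P}(n^{-1/2})$. Let $\mathcal Z$ consist of the multiples of $n^{-2}$ within $n^{-1/4}$ of this estimate, and let $z_0$ be the multiple nearest to $c$. Let $\mathcal K$ consist of the integers in $[n^{1/8},(1-\eta)\Omega]$.

Put $H=\lceil n^{2/5}\rceil$, $h=1/\lceil\log n\rceil$ and $\mathcal X=h\mathbb Z\cap[-H,H]$. Since $n\le\log^2m$, we have $(n+1)^{|\mathcal X|}=m^{o(1)}$. For $k\in\mathcal K$, the polynomial $f_k$ of Lemma S2 eventually has degree at most $(1-\eta/2)\Omega$. Convexity of $I$ gives
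$$nI\{(1-\eta/2)\Omega/n\}\le\tfrac12(1-\eta/2)\log m.$$
Lemma S3 thus provides an unbiased estimator $g_k$ of $f_k$ on $\mathcal X^n$ with $|g_k|\le m^{1/2-\eta/5}$.

Extend $g_k$ to $\mathbb R^n$ as follows. Clip each coordinate to $[-H,H]$ and round it at random to an adjacent point of $\mathcal X$, independently and without bias. Let $G_k$ be the expectation of $g_k$ over this rounding. Then $|G_k|\le m^{1/2-\eta/5}$, and $G_k$ is Lipschitz in the maximum norm with constant $2nh^{-1}m^{1/2-\eta/5}$. Apply Algorithm 1 to the rows of $\tilde W$.

By (S4), replacing every $\xi_s$ by $c$ changes $\hat F_k(w)$ by $o(1)$ uniformly. After this replacement, the average has variance at most $m^{-2\eta/5}$. Its mean is $m^{-1}\sum_if_k(P_{i,w})$, where $P_{i,w}$ is the law of $D_{i1}+w-c$ after clipping and rounding. A union bound over the at most $\log^Cm$ pairs $(k,w)$ with $|w-c|\le1$ gives uniform convergence.

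For a null taxon and $k|w-z_0|\le\pi$, the law $P_{i,w}$ has:

- mean $\mu=w-c+O(H^{-3})$, so that $k\mu=k(w-z_0)+o(1)$;
- second moment at most $1+(w-c)^2+h^2=1+o(1)$;
- a bounded fourth moment.

Lemma S2 now gives (A). By (S3) and (S4), the estimator $\hat B=\hat z-n^{-1}\sum_s\hat\xi_s$ has error at most $\{a(\gamma_\eta)+o(1)\}/\{(1-\eta)\Omega\}$.

*Upper bound for $n>\log^2m$.* Put $\ell=\lceil n/\log^2m\rceil$ and $N=\lfloor n/\ell\rfloor$. Sum the data over $N$ blocks of $\ell$ subjects and divide by $\sqrt\ell$. The null variances are still at most one, and the null fourth moments are at most $K/\ell+3(\ell-1)/\ell\le K$. This is a paired model with $N\le\log^2m$ subjects and $\Omega_{m,N}\sim\sqrt{N\log m}$. If $B'$ is its target, then
$$B=\frac{N\sqrt\ell}nB'+\frac1{mn}\sum_{s>N\ell}\sum_iD_{is}.$$
The previous case estimates the first term within $\{a(\gamma_\eta)+o(1)\}/\{(1-\eta)\sqrt{n\log m}\}$.

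Estimate the second term by $-n^{-1}\operatorname{med}_i\sum_{s>N\ell}W_{is}$. The absolute error is $n^{-1}|\operatorname{med}_i\sum_{s>N\ell}D_{is}|=O_{\mathbb P}(\sqrt\ell/n)$, which is $o_{\mathbb P}((n\log m)^{-1/2})$. Since $\Omega\sim\sqrt{n\log m}$, the upper bound follows.

*Lower bound.* For $n>\log^2m$, use the normal construction in the proof of Theorem 1 with $\tilde u_s=1$ and $\rho=1$.

For $n\le\log^2m$, put $\omega=(1+\eta)\Omega$. Given $\tau_i$, let $V_{i1},\dots,V_{in}\in\{-1,1\}$ be i.i.d. with mean $\sin(\tau_i/\omega)$. Choose $Q_0$ so that this mean is uniform on $[-1,1]$. Set $D_{is}=V_{is}\mp\sin(b/\omega)$. All variances are at most one, and the null fourth moments are at most $4/3$. Again $W$ is the same function of $V$ under both hypotheses, and $B=\bar V\mp\sin(b/\omega)$.

The number of positive entries is sufficient for each row. With $t=\tau_i/\omega$, it equals $j$ with probability
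$$\binom nj\Big(\frac{1+\sin t}2\Big)^j\Big(\frac{1-\sin t}2\Big)^{n-j}=\sum_{|k|\le n}c_{jk}e^{\imath kt}.$$
For complex $t$ we have $|1+\sin t|+|1-\sin t|=2\cosh(\operatorname{Im}t)$, so the left side has modulus at most $\cosh^n(\operatorname{Im}t)$. Shifting the contour in the formula for $c_{jk}$ gives
$$|c_{jk}|\le\inf_{y\ge0}e^{-|k|y}\cosh^ny=e^{-nI(|k|/n)}.$$

Let $p_\pm(j)$ be the marginal probabilities. By Lemma S5, only terms with $|k|>\omega$ contribute to $p_+-p_-$. If $\omega\ge n$, the two distributions coincide. Otherwise $2nI(\Omega/n)=\log m$, and convexity gives
$$|p_+(j)-p_-(j)|\le4n\,m^{-(1+\eta)/2}.$$
The component $Q_0$ ensures $p_-(j)\ge\eta/(n+1)$. Hence $\chi^2(p_+,p_-)\le Cn^4m^{-1-\eta}=o(1/m)$, and the total variation distance between the two laws of $V$ tends to zero.

An estimate of $B$ with error below $\sin(b/\omega)$ would reveal the sign. Under one hypothesis, the error is therefore at least $\sin(b/\omega)\sim b/\{(1+\eta)\Omega\}$ with probability at least $1/2-o(1)$. Let $b\uparrow a(\gamma)$ and $\eta\downarrow0$. ∎

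**Proof of Corollary 1.** Condition on the covariates, and consider the least squares fits of the null taxa computed from $\log X$. These fits are independent. Their standardized coefficients converge uniformly to $N(0,1)$ by Lyapunov's theorem, since $\max_s\|\mathbf z_s\|^2/n\to0$ in probability. Their residual standard deviations are consistent, with error probabilities tending to zero uniformly in $i$.

By Theorem 1, the corrected coefficients computed from $W$ differ from these by a common $o_{\mathbb P}(n^{-1/2})$ term. The residual standard deviations differ by at most $C(n^{-1}\sum_s\bar\varepsilon_s^2)^{1/2}=o_{\mathbb P}(1)$, where $\bar\varepsilon_s$ is the average error over taxa. Thus the empirical distribution function of the null p-values converges uniformly in probability to that of the uniform distribution.

The Benjamini–Hochberg procedure rejects only p-values at most $qR/m$. The number of false rejections is therefore at most $qR+o_{\mathbb P}(m)$, which proves both claims. ∎
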